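# A Short Proof of the Root-$n$ Expansion for Treatment Effects under a Counterfactual Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main asymptotic theorem of Liao (2025), the $\sqrt n$ linear expansion of a kernel estimator of the total policy effect in a regression discontinuity design with a counterfactual cutoff. We split the estimation error into a sample mean and five integrated Nadaraya–Watson errors. One lemma, in which the random denominator cancels exactly, handles all five. The expansion as originally printed is false, so we prove it in corrected form and show by examples that each correction is needed. The proof requires only Lipschitz smoothness, and it widens the bandwidth range $n^{-1/4-\delta}$ from $0<\delta<1/12$ to $0<\delta<1/4$.

## 1 Introduction

A regression discontinuity design measures the effect of treatment at the cutoff in force. To evaluate a different cutoff, one must also predict how the running variable will respond. Liao (2025) does this with two periods and two groups, and builds an estimator of the resulting effect on the treated from several kernel estimators. Theorem 3 of that paper states that the estimator is asymptotically linear at rate $\sqrt n$. The paper's central limit theorem and bootstrap both rest on it.

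The original proof runs through about ten lemmas. It linearizes each kernel estimator uniformly, then their products, and finally integrates. The uniform expansions and rates are imported from textbooks and from Giné and Guillou (2002). One of them is a bivariate rate, which is the source of the restriction $\delta<1/12$.

We integrate first. Let $\hat u$ be a Nadaraya–Watson estimator of $u(x)=E[V\mid X=x]$, with denominator $\hat f$. For any random weight $\hat a$ and any nonrandom function $\omega$,

$$
\int(\hat u-u)\hat a=\frac1N\sum_{i=1}^N\int K_h(X_i-x)\{V_i-u(x)\}\,\omega(x)\,dx+\int(\hat u-u)(\hat a-\omega\hat f).\tag{1.1}
$$

The first term is already an i.i.d. average. When $\omega$ is the appropriate density ratio, the second is an integrated product of two small errors, which Cauchy–Schwarz bounds one point at a time. Five applications of (1.1) prove the theorem. No uniform linearization or bivariate rate is needed. Beyond elementary probability, the proof uses only the Dvoretzky–Kiefer–Wolfowitz inequality, and only when the cutoff is not moved.

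The statement itself needs repair. The printed expansion omits the sampling error of its denominator and centers one sum incorrectly. It also drops a bias that its assumptions do not control. In addition, when the cutoff moves, the integrals must be confined to the region where the integrand is defined. Sections 2 and 3 make these points precise.

**Literature.** The model, the estimator and most terms of the expansion are due to Liao (2025), and we know of no other proof of the theorem. Imai, Nishida and Okamoto (2026) study related estimands under randomized thresholds. For earlier theory of averaged kernel regressions, see Stock (1989), Cheng (1994), Newey (1994) and Rothe (2010).

The devices we combine are known. Powell, Stock and Stoker (1989) remove a random denominator by density weighting. The product remainder in (1.1) is the one familiar from augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). Closest in spirit are Lin and Han (2022) and Han and Ding (2026), who find this structure in regression-adjusted linear smoothers and in sieve imputation, respectively. Lemma A.2 adapts the inverse-moment argument of Györfi et al. (2002, Chapters 4–5). Our bias bounds are elementary cases of the principle that smoothness adds under convolution (Giné and Nickl, 2008). The integration by parts in Step 4 follows Nadaraya (1965).

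## 2 Econometric Framework

We observe outcomes $Y_{it}$ and running variables $R_{it}$, $t=0,1$, in two independent i.i.d. samples. The group $Z_i=1$ has size $n_1$ and is treated in period 1 when $R_{i1}\ge c$. The group $Z_i=0$ has size $n_0=n-n_1$ and is never treated. The counterfactual cutoff is $c^{cf}=c+\Delta$, with $\Delta\ge0$.

In group 1, let $f_0$ and $f_1$ be the densities of $R_{i0}$ and $R_{i1}$, and let $f_{1|0}$ be the conditional density of $R_{i1}$ given $R_{i0}$. The supports of $f_0$ and $f_1$ are compact intervals $\mathcal X$ and $\mathcal R=[\underline r,\bar r]$, with $\underline r<c\le c^{cf}<\bar r$. In group 0, let $\tilde f_0$ be the density of $R_{i0}$. Put

$$
m_t(x)=E[Y_{it}\mid R_{it}=x,Z_i=1],\qquad g(x)=E[Y_{i1}-Y_{i0}\mid R_{i0}=x,Z_i=0],\qquad \theta=m_0+g .
$$

**The target.** With $\psi(r,x)=f_{1|0}(r-\Delta\mid x-\Delta)f_0(x)$, define

$$
F=\int_I\int_J\psi(r,x)\,dr\,dx,\qquad \tau=\frac1F\int_I\int_J\{m_1(r)-\theta(x)\}\psi(r,x)\,dr\,dx.\tag{2.1}
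$$

This is the formula for $ATT(c^{cf})$ in Liao (2025, equations (2.3)–(2.4)). The treated mass $F$, which we assume positive, appears there both as $1-F^{cf}(c^{cf})$ and as $F^{cf}(c^{cf})$. The expansion concerns only the distribution of the observed data, so the identifying assumptions play no role below.

**The ranges of integration.** We take

$$
I=\mathbb R,\quad J=[c,\infty)\quad\text{if }\Delta=0;\qquad\qquad I=\mathcal X+\Delta,\quad J=[c^{cf},\bar r]\quad\text{if }\Delta>0.\tag{2.2}
$$

The source does not state the restrictions for $\Delta>0$. Without them, (2.1) would involve $f_{1|0}(\cdot\mid y)$ for $y\notin\mathcal X$ and $m_1(r)$ for $r>\bar r$, and the distribution of the data defines neither. Since $F>0$, these ranges have the property that

$$
I\text{ shares no endpoint with }\mathcal X,\qquad J\text{ shares no endpoint with }\mathcal R+\Delta.\tag{2.3}
$$

The theorem and its proof apply equally to any subintervals of (2.2) that satisfy (2.3) and $F>0$.

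For convenience, we continue $m_0$, $m_1$, $g$ and $x\mapsto f_{1|0}(r\mid x)$ by their endpoint values beyond their domains. This does not affect (2.1).

## 3 Estimation and Asymptotic Properties

As in Liao (2025, Section 3), $K$ is the Epanechnikov kernel. The proof of Theorem 1 works for any symmetric probability density on $[-1,1]$ of bounded variation; we make no claim for other base kernels. Write $K_h(t)=K(t/h)/h$, let $h=h_n$ and $b=b_n$ be bandwidths, and set $0/0=0$.

**Estimating the densities.** With sums over group 1, let

$$
\hat f_0(x)=\frac1{n_1}\sum_iK_h(R_{i0}-x),\qquad w_i(x)=\frac{K_h(R_{i0}-x)}{n_1\hat f_0(x)},
$$

$$
\hat f_{1|0}(r\mid x)=\sum_iw_i(x)K_b(R_{i1}-r).
$$

**Estimating the conditional means.** The functions $\hat m_0,\hat g,\hat m_1$ are Nadaraya–Watson estimators with bandwidths $h,h,b$, and $\hat\theta=\hat m_0+\hat g$. Fix $\lambda>0$. For $r\in B_0=[c,c+\lambda b)$, the estimator $\hat m_1(r)$ uses the boundary kernel

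$$
K^{\rm bd}_r(t)=\ell_r(t)K(t)1\{t\ge(c-r)/b\},
$$

where $\ell_r$ is the affine function that makes $\int K_r^{\rm bd}=1$ and $\int tK_r^{\rm bd}(t)\,dt=0$.

**Estimating the policy effect.** Substituting these estimators into (2.1) gives $\hat\psi$, $\hat F$ and $\hat\tau=\widehat{ATT}(c^{cf})$.

### 3.1 Asymptotic Properties

**Assumption 3.1 (Densities).** In group 1, the joint density of $(R_{i0},R_{i1})$ is Lipschitz on $\mathcal X\times\mathcal R$, and $f_0$ and $f_1$ are positive on $\mathcal X$ and $\mathcal R$. The density $\tilde f_0$ is continuous and positive on its support, which is a compact interval containing $\mathcal X$.

**Assumption 3.2 (Outcomes).** The functions $m_0,m_1,g$ are Lipschitz, and the outcomes have finite second moments.

**Assumption 3.3 (Group sizes).** $n_1/n\to\alpha\in(0,1)$.

Where we assume a Lipschitz condition, the source assumes two bounded derivatives. Its theorem lists no moment condition, but its proof uses $2+\delta$ moments (Lemma A.7 there).

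To state the result, define

$$
f^{cf}(r)=\int_I\psi(r,x)\,dx,\qquad \rho(x)=\frac{(1_If_0)(x+\Delta)}{f_0(x)},
$$

$$
\kappa(x)=\int_Jf_{1|0}(r-\Delta\mid x-\Delta)\,dr,\qquad \mu(x)=\int_Jm_1(r)f_{1|0}(r-\Delta\mid x-\Delta)\,dr,
$$

$$
Q=1_I\{\mu-(\theta+\tau)\kappa\},\qquad G_i=1_J(R_{i1}+\Delta)\{m_1(R_{i1}+\Delta)-\theta(R_{i0}+\Delta)-\tau\}.
$$

Let $\eta_{it}=Y_{it}-m_t(R_{it})$ and $\varepsilon_i=Y_{i1}-Y_{i0}-g(R_{i0})$. The influence terms of groups 1 and 0 are

$$
\begin{aligned}
\xi_{1i}&=\frac{1_Jf^{cf}}{f_1}(R_{i1})\,\eta_{i1}-(1_I\kappa)(R_{i0})\,\eta_{i0}+\rho(R_{i0})\{G_i-E[G_i\mid R_{i0}]\}+Q(R_{i0}),\\
\xi_{0i}&=-\frac{1_I\kappa f_0}{\tilde f_0}(R_{i0})\,\varepsilon_i .
\end{aligned}
$$

Both have finite variance. Both have mean zero, since (2.1) gives $\int Qf_0=0$. Finally, the integrated smoothing bias of $\hat g$ is the number

$$
\beta_n=\int_{I\cap\mathcal X}\Big\{\frac{K_h*(g\tilde f_0)}{K_h*\tilde f_0}-g\Big\}\kappa f_0 .
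$$

**Theorem 1.** *Let Assumptions 3.1–3.3 hold, and suppose that $h\asymp b$, $nh^4\to0$ and $nh^2\to\infty$. Then*

$$
\sqrt n\,\{F(\hat\tau-\tau)+\beta_n\}=\frac1{\alpha\sqrt n}\sum_{i:Z_i=1}\xi_{1i}+\frac1{(1-\alpha)\sqrt n}\sum_{i:Z_i=0}\xi_{0i}+o_p(1).\tag{3.1}
$$

*If $\tilde f_0$ is Lipschitz on its support, then $\beta_n=O(h^2)$, and $\beta_n$ can be deleted from (3.1).*

*Proof.* See Appendices A.1 and A.2. ∎

The bandwidth conditions cover $h\asymp b\asymp n^{-1/4-\delta}$ for every $\delta\in(0,1/4)$.

If $\Delta>0$ or $\lambda\ge1$, it suffices that $m_1$ be Lipschitz on $[c,\bar r]$, so $m_1$ may jump at $c$. Indeed, for large $n$, neither side of (3.1) involves the group 1 outcomes $Y_{i1}$ with $R_{i1}<c$, and we may replace them by $m_1(c)$.

The central limit theorem, applied in each group, gives the limit distribution.

**Corollary 3.1.** *Under the conditions of Theorem 1, with $\tilde f_0$ Lipschitz on its support,*

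$$
\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N\Big(0,\ \frac1{F^2}\Big\{\frac{E\xi_{1i}^2}{\alpha}+\frac{E\xi_{0i}^2}{1-\alpha}\Big\}\Big).
$$

### 3.2 Comparison with the Printed Expansion

Theorem 3 of Liao (2025) displays seven sums. The first, fourth and fifth are our three residual terms. The third and sixth correspond to $Q$, and the second and seventh to the term in $G_i$. The source smooths the indicator of $J$ with an integrated kernel. Doing so in (3.1) changes it by $o_p(1)$, because the summands remain centered and converge in $L^2$.

There are three substantive differences.

**(a)** In the sixth and seventh sums, $\theta$ becomes $\theta+\tau$. This accounts for the estimation of $F$.

**(b)** In the second sum, the product of $m_1(R_{i1}+\Delta)$ and the indicator is centered as a whole. The source centers only the indicator.

**(c)** The bias $\beta_n$ is explicit. Lemma A.3 of the source takes the bias of $\hat g$ to be $O(h^2)$, although $\tilde f_0$ is only assumed continuous.

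**Proposition 3.1.** *None of the changes (a)–(c) can be omitted, even under the assumptions of the source, with bounded outcomes and $\Delta=0$.*

The examples are in Appendix A.3. They are not used in the proof of Theorem 1.

## A Proofs

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Constants $C$ do not depend on $n$ or on the point of evaluation, and $n$ is large. Put $\gamma=h+(nh)^{-1/2}$. The bandwidth conditions give

$$
\gamma^2=o(n^{-1/2}),\qquad (nh)^{-1}\le h .
$$

A function is *piecewise Lipschitz* if it is bounded and is Lipschitz on each interval left after removing finitely many break points. An *edge set* consists of the points within $Ch$ of a fixed finite set, so it has length $O(h)$. A bound holds *off the edges* if it holds outside some edge set. Since $b\asymp h$, all three lemmas also apply with bandwidth $b$.

### A.1 Lemmas for the Asymptotic Result

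**Lemma A.1 (Smoothing bias).** *Let $\varphi$ and $p$ be piecewise Lipschitz with no common break point, and let $p$ have compact support. Then $\int(K_h*\varphi-\varphi)p=O(h^2)$. The constant depends only on the bounds, the Lipschitz constants, the break points and the support.*

*Proof.* By the symmetry of $K$, the integral equals

$$
-\frac12\iint K_h(y-x)\{\varphi(y)-\varphi(x)\}\{p(y)-p(x)\}\,dy\,dx .
$$

For $x$ off the edges, both increments are $O(h)$. On the remaining set, of length $O(h)$, one increment is $O(h)$ and the other is bounded. ∎

The next two lemmas concern a generic regression. Let $(X_i,V_i)$, $i\le N$, be i.i.d., with $N\asymp n$. We assume the following.

- $X$ has a fixed density $f$, which is continuous and positive on a compact interval $S$ and zero elsewhere.
- $V$ may depend on $n$, but it converges in $L^2$ to some $V^*$.
- $u(x)=E[V\mid X=x]$, continued to $\mathbb R$ as in Section 2, is bounded and Lipschitz uniformly in $n$.

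The residual $e=V-u(X)$ then converges in $L^2$ to $e^*=V^*-E[V^*\mid X]$.

Let $\hat f$ be the kernel density estimator, and let $\hat u=\sum_iw_iV_i$ be the Nadaraya–Watson estimator. Put $\bar f=K_h*f$ and $s=\bar f+(nh)^{-1}$. Then $s\le C$ everywhere, and $s\ge\bar f\ge1/C$ on $S$. Since $\operatorname{Var}\hat f(x)\le C\bar f(x)/(nh)$,

$$
\|\hat f(x)-\bar f(x)\|\le C(nh)^{-1/2},\qquad \|\hat f(x)\|\le Cs(x).\tag{A.1}
$$

The pointwise error of $\hat u$ will be measured by

$$
d(x)=h+\sqrt{v(x)/(nh)},\qquad v(x)=h^{-1}E\big[e^21\{|X-x|\le h\}\big].
$$

We have $\int v=2Ee^2\le C$. For an edge set $B$, the $L^2$ convergence of $e$ gives

$$
\int_Bv\le2E\big[e^21\{\operatorname{dist}(X,B)\le h\}\big]\to0 .
$$

Hence, by Cauchy–Schwarz,

$$
\int_Sd\le C\gamma,\qquad \int_Bd\le Ch^2+Cn^{-1/2}\Big(\int_Bv\Big)^{1/2}=o(n^{-1/2}).\tag{A.2}
$$

**Lemma A.2 (Pointwise error).** *For every $x$,*

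$$
s(x)\,\|\hat u(x)-u(x)\|\le Cd(x).
$$

*For $x\in S$, we also have $E\sum_iw_i(x)^2\le C/(nh)$ and $P(\hat f(x)=0)\le C/(nh)^2$.*

*Proof.* Fix $x$. Put $k_j=K((X_j-x)/h)/\sup K\in[0,1]$ and $\Sigma=\sum_{j\ge2}k_j$. For $0<t<1$, independence and the inequality $(1-t)^{k_j}\le1-tk_j$ give $E(1-t)^\Sigma\le e^{-tE\Sigma}$. Therefore

$$
E\frac1{(1+\Sigma)^2}\le E\frac2{(1+\Sigma)(2+\Sigma)}=2\int_0^1t\,E(1-t)^\Sigma\,dt\le\frac C{(1+E\Sigma)^2}\le\frac C{(nhs)^2}.
$$

This also bounds $P(\hat f=0)$, because $\hat f=0$ implies $\Sigma=0$.

Next, $w_1=k_1/(k_1+\Sigma)\le1\{|X_1-x|\le h\}/(1+\Sigma)$, and $\Sigma$ is independent of $(X_1,V_1)$. Thus

$$
E\sum_iw_i^2\le\frac C{nhs^2},\qquad E\Big(\sum_iw_ie_i\Big)^2=N\,E[w_1^2e_1^2]\le\frac{Cv}{nhs^2}.
$$

Finally,

$$
\hat u(x)-u(x)=\sum_iw_ie_i+\sum_iw_i\{u(X_i)-u(x)\}-u(x)1\{\hat f(x)=0\}.
$$

After multiplication by $s$, the three norms are at most $C\sqrt{v/(nh)}$, $Ch$ and $C/(nh)\le Ch$. ∎

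**Lemma A.3 (Integration against a random weight).** *Let $a$ be piecewise Lipschitz and zero outside $S$. Let $\hat a$ be a random function, with arbitrary dependence on the sample, such that*

- **(W1)** *$\hat a$ vanishes at distance more than $h$ from $S$, and $\|\hat a(x)\|\le Cs(x)$ for all $x$;*
- **(W2)** *$\|\hat a(x)-a(x)\|\le C\gamma$ off the edges.*

*Then*

$$
\int(\hat u-u)\hat a=\frac1N\sum_i\frac af(X_i)\,e_i^*+\beta+o_p(n^{-1/2}),\qquad \beta=\int_S\Big\{\frac{K_h*(uf)}{\bar f}-u\Big\}a .
$$

*Moreover, $\beta=O(h)$, and $\beta=O(h^2)$ if $f$ is Lipschitz on $S$.*

*Proof.* The identity $(\hat u-u)(x)\hat f(x)=N^{-1}\sum_iK_h(X_i-x)\{V_i-u(x)\}$ holds at every $x$, including where $\hat f(x)=0$. This proves (1.1). We use it with the bounded function $\omega$ that equals $a/\bar f$ on $S$ and zero elsewhere.

*The average.* The $i$th summand in (1.1) has mean $\beta$, and it differs from $e_i(K_h*\omega)(X_i)$ by at most $Ch$. Also $K_h*\omega\to a/f$ boundedly and almost everywhere on $S$. The summand minus $(a/f)(X_i)e_i^*$ therefore has mean $\beta$ and variance $o(1)$. The average of these differences is $\beta+o_p(n^{-1/2})$.

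*The remainder.* Let $B$ be an edge set containing the exceptions to (W2) and all points within $h$ of the endpoints of $S$. The function

$$
\hat a-\omega\hat f=(\hat a-a)-\omega(\hat f-\bar f)
$$

vanishes outside $S\cup B$. By (W1), (W2) and (A.1), its norm is at most $C\gamma s$ on $S\setminus B$ and at most $Cs$ on $B$. Cauchy–Schwarz, Lemma A.2 and (A.2) give

$$
E\int|\hat u-u|\,|\hat a-\omega\hat f|\le C\gamma\int_Sd+C\int_Bd=o(n^{-1/2}).
$$

*The bias.* By the symmetry of $K$,

$$
\beta=\frac12\int_S\int_SK_h(y-x)\{u(y)-u(x)\}\{f(y)\omega(x)-f(x)\omega(y)\}\,dy\,dx .
$$

The first difference is $O(h)$ and the second is bounded, so $\beta=O(h)$. If $f$ is Lipschitz and $x$ is off the edges, both products in the second difference equal $a(x)+O(h)$. Since edge sets have length $O(h)$, this gives $\beta=O(h^2)$. ∎

### A.2 Proof of Theorem 1

**Step 1: An exact decomposition.** Let $\hat f^{cf}(r)=\int_I\hat\psi(r,x)\,dx$. Define $\hat\kappa$ and $\hat\mu$ by putting $\hat f_{1|0}$ in place of $f_{1|0}$ in $\kappa$ and $\mu$, keeping the true $m_1$. For $\varphi=1_J$ or $\varphi=1_Jm_1$,

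$$
\int\varphi(r)\hat f_{1|0}(r-\Delta\mid y)\,dr=\sum_iw_i(y)V_i,\qquad V_i=(K_b*\varphi)(R_{i1}+\Delta).
$$

So $\hat\kappa(y+\Delta)$ and $\hat\mu(y+\Delta)$ are Nadaraya–Watson estimators at $y$. Their responses are bounded and converge in $L^2$ to $\varphi(R_{i1}+\Delta)$. Their regression functions, which we denote by $\kappa_n(y+\Delta)$ and $\mu_n(y+\Delta)$, are

$$
\int(K_b*\varphi)(r)f_{1|0}(r-\Delta\mid y)\,dr .
$$

These are bounded and Lipschitz in $y$, uniformly in $n$. By (2.3) and Lemma A.1,

$$
\sup|\kappa_n-\kappa|+\sup|\mu_n-\mu|\le Ch^2.\tag{A.3}
$$

Fubini's theorem gives $\hat F=\int_I\hat\kappa\hat f_0$ and $\int_Jm_1\hat f^{cf}=\int_I\hat\mu\hat f_0$. Hence

$$
\begin{aligned}
\hat F(\hat\tau-\tau)={}&\int_J(\hat m_1-m_1)\hat f^{cf}-\int_I(\hat m_0-m_0)\hat\kappa\hat f_0-\int_I(\hat g-g)\hat\kappa\hat f_0\\
&+\int_I(\hat\mu-\mu_n)\hat f_0-\int_I(\hat\kappa-\kappa_n)(\theta+\tau)\hat f_0+\int_I\{\mu_n-(\theta+\tau)\kappa_n\}\hat f_0 .
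\end{aligned}\tag{A.4}
$$

By (A.3), the last integral is $n_1^{-1}\sum_i(K_h*Q)(R_{i0})+O(h^2)$. The variable $(K_h*Q-Q)(R_{i0})$ has variance $o(1)$. By (2.3) and Lemma A.1, it has mean $O(h^2)$. So the last integral equals $n_1^{-1}\sum_iQ(R_{i0})+o_p(n^{-1/2})$.

The other five integrals have the form treated in Lemma A.3. It remains to check their weights.

**Step 2: The second through fifth integrals.** By (A.1) and the Lipschitz property of $f_0$,

$$
\|\hat f_0(x)-f_0(x)\|\le C\gamma\ \text{ off the edges},\qquad \int\|\hat f_0(x)-f_0(x)\|\,dx\le C\gamma.\tag{A.5}
$$

In the fourth integral, substitute $y=x-\Delta$. The weight becomes $(1_I\hat f_0)(y+\Delta)$, with limit $(1_If_0)(y+\Delta)$, and (A.5) gives (W2). If $\Delta=0$, then (W1) follows directly from (A.1). If $\Delta>0$, the weight has bounded norm and vanishes outside $\mathcal X$, so (W1) holds because $s\ge1/C$ on $\mathcal X$. The fifth integral has the same weight times a bounded Lipschitz function. Together, these two integrals contribute the influence term $\rho(R_{i0})\{G_i-E[G_i\mid R_{i0}]\}$.

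The second and third integrals have weight $1_I\hat\kappa\hat f_0$, with limit $1_I\kappa f_0$. Since $0\le\hat\kappa\le1$ and $f_0\le C\tilde f_0$, (A.1) gives (W1) for both groups. For (W2), use

$$
|\hat\kappa\hat f_0-\kappa f_0|\le|\hat f_0-f_0|+f_0|\hat\kappa-\kappa| .
$$

The first term is covered by (A.5). For the second, $x\in I\cap\mathcal X$ implies $x-\Delta\in\mathcal X$, and a bounded response has $d\le C\gamma$. So Lemma A.2 and (A.3) give $\|\hat\kappa(x)-\kappa(x)\|\le C\gamma$.

These two integrals contribute the terms in $\eta_{i0}$ and $\varepsilon_i$, together with $-\beta_n$. Integrating the last display also shows that $\hat F-F=O_p(\gamma)$.

**Step 3: The weight in the first integral.** We check (W1) and (W2) for $1_J\hat f^{cf}$, with limit $1_Jf^{cf}$. Write

$$
\hat f^{cf}(r)=\sum_iq_iK_b(R_{i1}+\Delta-r),\qquad q_i=\int_Iw_i(x-\Delta)\hat f_0(x)\,dx .
$$

The $q_i$ are nonnegative, sum to at most one, and depend only on the $R_{j0}$.

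We claim that $E\sum_iq_i^2\le C/n$. If $\Delta=0$, this holds because $q_i\le1/n_1$. If $\Delta>0$, apply Cauchy–Schwarz on the support of $w_i$, which has length at most $2h$. Using $\hat f_0^2\le C+2(\hat f_0-E\hat f_0)^2$ and $\sum_iw_i^2\le1$, we obtain

$$
E\sum_iq_i^2\le Ch\int_I\Big\{E\sum_iw_i(x-\Delta)^2+\operatorname{Var}\hat f_0(x)\Big\}dx\le\frac Cn .
$$

The last inequality uses Lemma A.2, (A.1) and $I-\Delta\subset\mathcal X$.

Now condition on all the $R_{j0}$. The conditional variance of $\hat f^{cf}(r)$ is at most $Cb^{-1}\sum_iq_i^2$. Its conditional mean is

$$
M(r)=\sum_iq_i\,E[K_b(R_{i1}+\Delta-r)\mid R_{i0}]\le C .
$$

Therefore $\|\hat f^{cf}(r)-M(r)\|\le C\gamma$ and $\|\hat f^{cf}(r)\|\le C$. This proves (W1) for $\Delta>0$, since then $J\subset\mathcal R$. For $\Delta=0$, the bound $q_i\le1/n_1$ shows that $\hat f^{cf}$ is at most the kernel estimator of $f_1$, so (W1) follows from (A.1).

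Suppose that $r-\Delta$ is more than $b$ from the endpoints of $\mathcal R$. Whenever $w_i(x-\Delta)>0$, the $i$th conditional expectation in $M(r)$ equals $f_{1|0}(r-\Delta\mid x-\Delta)+O(h)$. Hence

$$
|M(r)-f^{cf}(r)|\le Ch+C\int|\hat f_0-f_0|+C\int_{I\cap\mathcal X}1\{\hat f_0(x-\Delta)=0\}\,dx .
$$

By Minkowski's inequality, (A.5) and Lemma A.2, the right side has norm at most $C\gamma$. This proves (W2).

**Step 4: The boundary kernel.** Since $B_0$ lies in an edge set, the weight $1_{J\setminus B_0}\hat f^{cf}$ also satisfies (W1) and (W2), with the same limit. Lemma A.3, applied to the first integral over $J\setminus B_0$, gives the term in $\eta_{i1}$. If $\Delta>0$, then $J\cap B_0$ is empty for large $n$, and nothing remains.

Let $\Delta=0$. On $B_0$ we have $\hat m_1-m_1=U/D$, where

$$
D(r)=\frac1{n_1b}\sum_iK_r^{\rm bd}\Big(\frac{R_{i1}-r}b\Big),\qquad U(r)=\frac1{n_1b}\sum_iK_r^{\rm bd}\Big(\frac{R_{i1}-r}b\Big)\{Y_{i1}-m_1(r)\}.
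$$

The coefficients of $\ell_r$ are continuous functions of $\max\{-1,(c-r)/b\}\in[-1,0]$. So the kernels $K_r^{\rm bd}$ are uniformly bounded and have uniformly bounded variation.

Let $H$ and $\hat H$ be the true and empirical distribution functions of $R_{i1}$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sqrt{n_1}\sup|\hat H-H|>t)\le2e^{-2t^2}$ for all $t>0$ (Massart, 1990). Integration by parts then gives

$$
\sup_{B_0}|D-ED|\le Cb^{-1}\sup|\hat H-H|=O_p\big((nb^2)^{-1/2}\big)=o_p(1).
$$

Since $ED(r)=f_1(r)+O(b)$, we have $\inf_{B_0}D\ge1/C$ with probability tending to one.

In $U(r)$, write $Y_{i1}-m_1(r)=\eta_{i1}+\{m_1(R_{i1})-m_1(r)\}$. The first part of the sum is centered and has variance at most $Cv(r)/(nb)$. The second is at most $C$ times the fraction of the $R_{i1}$ within $b$ of $r$, so its norm is at most $Cb$. Thus $\|U(r)\|\le Cd(r)$, and (A.2) gives

$$
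E\int_{B_0}|U|\,\hat f^{cf}\le C\int_{B_0}d=o(n^{-1/2}).
$$

The integral over $J\cap B_0$ is therefore $o_p(n^{-1/2})$.

**Step 5: Conclusion.** The densities $f_0$ and $f_1$ are Lipschitz on their supports, so every bias from Lemma A.3 other than $\beta_n$ is $O(h^2)$. Equation (A.4) becomes

$$
\hat F(\hat\tau-\tau)=\frac1{n_1}\sum_{i:Z_i=1}\xi_{1i}+\frac1{n_0}\sum_{i:Z_i=0}\xi_{0i}-\beta_n+o_p(n^{-1/2}).
$$

The right side is $O_p(h)$, so replacing $\hat F$ by $F$ costs $O_p(\gamma h)=o_p(n^{-1/2})$. Because the summands are centered, we may replace the divisors $n_1$ and $n_0$ by $\alpha n$ and $(1-\alpha)n$. This proves (3.1). The bound on $\beta_n$ is the last assertion of Lemma A.3. ∎

### A.3 Proof of Proposition 3.1

Take $\Delta=0$ and $c=1/2$. Unless stated otherwise, $R_{i0}$ and $R_{i1}$ are independent and uniform on $[0,1]$, and all outcomes are zero.

Let $F_{K,i}=(K_b*1_J)(R_{i1})$ be the smoothed indicator used in the appendix of the source. The statement of its theorem uses $1-F_{K,i}$ instead, which only changes a sign below. In examples (a) and (b), every printed sum vanishes except the second, which is

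$$
\frac1{\alpha\sqrt n}\sum_{i:Z_i=1}m_1(R_{i1})\big(F_{K,i}-\tfrac12\big).\tag{A.6}
$$

**(a)** Let $Y_{i1}=1$ in group 1. Then $\hat\tau=\tau=1$ with probability tending to one, while (A.6) converges in distribution to $\mathcal N(0,1/(4\alpha))$. Changes (b) and (c) have no effect in this example.

**(b)** Let $Y_{i1}=R_{i1}-3/4$ in group 1. Then $\tau=\beta_n=0$, so changes (a) and (c) have no effect. The summands in (A.6) are bounded, and their mean tends to $1/8$. Hence (A.6) diverges, while $\sqrt n(\hat\tau-\tau)=O_p(1)$ by Theorem 1.

**(c)** In group 0, let $Y_{i1}=R_{i0}$. Let $\tilde f_0$ be proportional to a positive function $f\in C[0,1]$, extended by zero. Then

$$
\beta_n(f)=\frac h2\int_0^1\frac{\int tK(t)f(x+ht)\,dt}{\int K(t)f(x+ht)\,dt}\,dx ,
$$

which is continuous in $f$ for the supremum norm. Suppose that $\sup_n\sqrt n|\beta_n(f)|$ were finite for every such $f$. By Baire's theorem, it would be bounded on a ball around some positive $f_*$.

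Let $k(z)=\int K(t)\cos(zt)\,dt=3(\sin z-z\cos z)/z^3$, and let $2\nu$ be its first positive zero. Then $k(\nu)\ne0$ and $k'(2\nu)\ne0$. For small fixed $\epsilon>0$, the ball contains all the functions

$$
f_{(n)}(x)=f_*(x)\{1+\epsilon\sin(\nu x/h)+\epsilon\sin(2\nu x/h)\}.
$$

Since $f_*$ is uniformly continuous, averaging over periods gives

$$
\frac{2\beta_n(f_{(n)})}h\longrightarrow-\frac\epsilon{2\pi}\int_0^{2\pi}\frac{k'(\nu)\cos t+k'(2\nu)\cos2t}{1+\epsilon k(\nu)\sin t}\,dt=\frac{\epsilon^3}4k(\nu)^2k'(2\nu)+O(\epsilon^4).
$$

The limit is nonzero for small $\epsilon$. Since $\sqrt n\,h\to\infty$, this contradicts the bound on the ball. So $\sqrt n\beta_n$ is unbounded for some continuous positive $\tilde f_0$, and $\beta_n$ cannot be deleted from (3.1). ∎
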